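# Gaussian Half-Duplex Cooperation Gains without a Stronger Inter-User Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two half-duplex users send independent messages to one destination over a Gaussian channel, following a listen/transmit schedule fixed in advance. The three-slot partial decode-forward scheme of Abu Al Haija and Vu exceeds the classical multiple access sum capacity only if an inter-user link is stronger than the corresponding direct link. We show that this limitation belongs to the scheme and not to the channel. With the same three slots, a new scheme exceeds the classical sum capacity at all positive powers when the inter-user links are as strong as the direct links, and even when they are weaker by a small absolute margin. We also prove an upper bound valid for every fixed schedule. When the inter-user and direct links are equally strong, the first user's SNR is fixed, and the second user's SNR $S_2$ tends to zero, the best possible sum-rate gain has order exactly $S_2^{3/4}$. The bounds continue to match in order over a range of link strengths on both sides of equality. The constants in the lower bounds are very small and have not been optimized.

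## I. Introduction

Transmitters that overhear each other can build up common information and send it coherently. The standard methods come from the relay channel of Cover and El Gamal [1] and from the multiple access channel (MAC) with generalized feedback of Willems et al. [2], which Sendonaris et al. applied to wireless users [3]. Abu Al Haija and Vu [4] gave a half-duplex version with three time slots and independent blocks. Their partial decode-forward (PDF) scheme lets each user listen for one slot, after which both transmit. Its optimization in [5] leads to a simple rule: a user should cooperate only if its link to the other user is stronger than its link to the destination.

Outer bounds for this channel and its full-duplex counterpart appear in [6]–[8], and Tuninetti determined the capacity to within a constant gap [9]. These results do not decide whether the rule also holds for optimal codes. Noorzad et al. [10] found large gains from a little cooperation, but their model has an extra node with access to the messages.

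In this paper, we show that the rule fails for the sum capacity, and we determine the order of the gain that it misses. Let $S_j$ be the SNR of user $j$ at the destination. Let $g_j$ be the ratio of that user's SNR at its partner to its SNR at the destination. Let $G$ be the largest sum-rate gain over the classical MAC among codes with a fixed schedule.

- For all $S_1,S_2,g_2>0$, three slots give a positive gain once $g_1\ge 1-\kappa_0\min\{1,g_2\}$, where $\kappa_0>0$ is a small absolute constant (Theorem 2). PDF gives no gain when $g_1,g_2\le1$.
- Fix $S_1$. Uniformly over $S_2\le S_1$, $\frac12\le g_2\le2$ and $1-\kappa_0/2\le g_1\le2$, Theorem 4 gives

$$
G\asymp\begin{cases}S_2/\sqrt{1-g_1}, & 1-g_1\ge\sqrt{S_2/S_1},\\ S_2^{3/4}, & |g_1-1|\le\sqrt{S_2/S_1},\\ \sqrt{(g_1-1)S_2}, & g_1-1\ge\sqrt{S_2/S_1}.\end{cases}
$$

Here $\asymp$ means equality up to factors depending only on $S_1$. PDF attains the right order in the third regime. At $g_1=g_2=1$ it gains nothing, while the cut-set bound allows a gain of order $\sqrt{S_2}$.

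The scheme uses inner blocks of a fixed length $k$, at a rate near capacity. The second user decodes about half of them. On those blocks, the destination still lacks an average of order $\sqrt k$ nats. Telling the first user which blocks were decoded costs only $O(1)$ nats per block, and the users can then send the missing information coherently. Short codes normally lose rate. We recover this loss by letting the choice of inner codebooks carry a message.

Several ingredients are known. The $\sqrt k$ fluctuation is channel dispersion [11]. Forwarding only successful blocks resembles selection relaying in fading channels [12], and announcing them resembles Maurer's advantage distillation [13]. Decoding one layer and describing a function of the remaining observation goes back to [1, Theorem 7]. Our converse adapts the reverse hypercontractivity method of Liu, van Handel and Verdú [14], which Liu and Özgür [15] used to sharpen the primitive relay bound of Wu and Özgür [16]. Those relay bounds assume a separate digital relay link and no link back to the source, so they do not directly apply here.

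Section II gives the model and bounds the PDF gain. Section III presents the scheme. Section IV evaluates it and gives the matching upper bound. Section V concludes, and the appendices contain the two longer proofs.

## II. Channel Model

Logarithms are natural and $C(x)=\frac12\log(1+x)$. After scaling, each use of the Gaussian channel in [4] is in one of three modes:

$$
\begin{aligned}
\text{mode 1:}\quad&Y=X_1+N, &&Z=\sqrt{g_1}X_1+N'\ \text{ heard by user 2},\\
\text{mode 2:}\quad&Y=X_2+N, &&Z=\sqrt{g_2}X_2+N'\ \text{ heard by user 1},\\
\text{mode 3:}\quad&Y=X_1+X_2+N.
\end{aligned}
$$

The destination observes $Y$, and a listening user has input zero. All noises are independent $\mathcal N(0,1)$ variables.

A code of length $n$ fixes the sequence of modes in advance. The messages $W_1,W_2$ are independent and uniform. Each input of user $j$ is a function of $W_j$ and of what that user has already heard, subject to $\sum_i\mathbb E X_{ji}^2\le nS_j$. The average error probability must tend to zero. In the notation of [4],

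$$
S_j=\frac{K_{j0}^2P_j}{N_0},\qquad g_1=\frac{K_{12}^2N_0}{K_{10}^2N_1},\qquad g_2=\frac{K_{21}^2N_0}{K_{20}^2N_2}.
$$

We take these parameters to be positive and write

$$
S=S_1+S_2,\qquad \beta_j=\frac{S_j}{1+S},\qquad \gamma=\min\{1,g_2\}.
$$

The classical MAC has sum capacity $C(S)$. We denote the sum capacity over all fixed schedules by $C(S)+G$. We write $C(S)+G_3$ when the schedule consists of three slots, in modes 1, 2, 3 in that order. The largest sum rate in the region of [4] is $C(S)+G_{\rm PDF}$. Thus $0\le G_{\rm PDF}\le G_3\le G$.

**Lemma 1.** *Let $\Xi=(g_1-1)^+S_1+(g_2-1)^+S_2$. Even when non-Gaussian inputs are allowed,*

$$
G_{\rm PDF}\le\frac{\min\{\Xi/2,\ \sqrt{S_2\Xi}\}}{1+S}.\tag{1}
$$

*Proof.* In [4], the slots have durations $\alpha_1,\alpha_2,\alpha_3$, and the third-slot inputs $X_{13},X_{23}$ are independent given a pair of auxiliary variables, which we call $Q$. In that paper's notation, the sum rate is at most each of

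$$
\begin{aligned}
&\alpha_1I(X_{10};Y_{12})+\alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{13},X_{23};Y_3|Q),\\
&\alpha_1I(X_{10};Y_1)+\alpha_2I(X_{20};Y_2)+\alpha_3I(X_{13},X_{23};Y_3).
\end{aligned}
$$

Put $e_j=\alpha_3\mathbb E[(\mathbb E[X_{j3}|Q])^2]\le S_j$. By Gaussian maximum entropy and concavity, the first expression is at most $C(S+\Xi-e_1-e_2)$ and the second is at most $C(S+2\sqrt{e_1e_2})$. A positive gain therefore requires $e_1\le\Xi$. Both bounds now follow from $C(S+y)-C(S)\le y/(2(1+S))$. ∎

## III. A Half-Duplex Scheme with Short Inner Blocks

Assume $g_1\le1$ in this section. An *inner code* of length $k$ consists of:

- a random vector $U$ and an independent index $J$, uniform on $\{1,\dots,M\}$, with $\log M\le kC(S)$;
- an input $X=x(U,J)$ whose distribution is $\mathcal N(0,SI_k)$;
- a finite-valued decision $T$ that is a function of $(U,Z)$.

Here $Y$ and $Z$ are the outputs of $k$ uses of mode 1 with input $X$, and we require $I(U;Z)>0$. Define

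$$
a=\frac{H(T|U,J)}k,\qquad \delta=\frac{I(J;T|U,Y)}k,\qquad \ell=\frac{I(U;Y)-I(U;Z)}k.
$$

The rate $a$ is the cost of reporting the decisions to user 1. The rate $\delta$ measures what they can add to the destination's knowledge. The rate $\ell$ is lost by requiring user 2 to decode $U$. It is nonnegative because $Z$ is a stochastically degraded version of $Y$.

### A. Achievable Sum Rate

Choose positive slot durations with $\alpha_1+\alpha_2+\alpha_3=1$. Choose common powers $c_j\ge0$ and private powers $q_j\ge0$ such that

$$
\alpha_jS+\alpha_3(c_j+q_j)=S_j,\qquad j=1,2.\tag{2}
$$

Then $c_1+c_2+q_1+q_2=S$. Put

$$
r=\alpha_3C\!\left(\frac{(\sqrt{c_1}+\sqrt{c_2})^2}{1+q_1+q_2}\right),\qquad b=\alpha_3C\!\left(\frac{2\sqrt{c_1c_2}}{1+S}\right).
$$

These are the common rate and the beamforming gain of slot 3. They satisfy

$$
r+\alpha_3C(q_1+q_2)=\alpha_3C(S)+b.\tag{3}
$$

**Theorem 1.** *Suppose that $\alpha_2C(\gamma S)\ge\alpha_1a$ and $\alpha_3C(q_1)\ge\alpha_1C(S)$.*

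*(i) If $r\le\alpha_1\delta$, then $G_3\ge b-\alpha_2C(S)-\alpha_1\ell$.*

*(ii) If $r\le\alpha_1(\delta-\ell)$, then $G\ge b-\alpha_2C(S)$.*

We prove (i) first. Rates are per use of the whole block. We ignore integer rounding and supply the small rate margins in the error analysis.

### B. Encoding Technique

*1) Codebook generation.* Slot 1 contains $m=\alpha_1n/k$ inner blocks. User 1 splits its message as $(W_{10},J^m,W_{13})$, where $W_{10}$ has rate $\alpha_1I(U;Z)/k$ and $J^m$ is uniform on $\{1,\dots,M\}^m$. Generate the following independently:

- for each value of $W_{10}$, a sequence $U^m$ of i.i.d. copies of $U$;
- two random binnings of the sequences $T^m$, with indices $B_1$ and $B_2$ of rates $\alpha_1a$ and $r$;
- a random binning of the sequences $J^m$, with index $B_3$ of rate $\alpha_1H(J|U,Y)/k-r$;
- a Gaussian codebook of power $S$ for sending $B_1$ in slot 2;
- three unit-power Gaussian codebooks for slot 3, indexed by $B_2$, $W_2$ and $(B_3,W_{13})$, of rates $r$, $\alpha_3C(q_2/(1+q_1))$ and $\alpha_3C(q_1)$.

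The rate of $B_3$ is nonnegative because $k\delta\le H(J|U,Y)$. It is at most $\alpha_1C(S)\le\alpha_3C(q_1)$, so $W_{13}$ also has nonnegative rate.

*2) Encoding.* In slot 1, user 1 sends $x(U_i,J_i)$ for $i=1,\dots,m$. In slot 2, user 2 sends the codeword for $B_1$. In slot 3, user $j$ sends $\sqrt{c_j}$ times the codeword for $B_2$, plus $\sqrt{q_j}$ times its private codeword. Table I summarizes the block.

| | Slot 1 | Slot 2 | Slot 3 |
|---|---|---|---|
| User 1 | sends $W_{10},J^m$ | decodes $B_1$, then $T^m$ | sends $B_2$ and $(B_3,W_{13})$ |
| User 2 | decodes $W_{10}$, forms $T^m$ | sends $B_1$ | sends $B_2$ and $W_2$ |
| Destination | decodes $W_{10}$ | decodes $B_1$ | decodes the three codewords, then $(J^m,T^m)$ |

*Table I: Operations in one block.*

### C. Decoding Technique

*1) At the users.* User 2 decodes $W_{10}$, treating $J^m$ as part of the channel noise. It then computes $T_i$ from $(U_i,Z_i)$ for each inner block. After slot 2, user 1 decodes $B_1$ and recovers $T^m$ with side information $(U^m,J^m)$. Both users now know $B_2$. Some decisions $T_i$ may be wrong, but the users only need to agree on them.

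*2) At the destination.* The destination decodes $W_{10}$ from slot 1 and $B_1$ from slot 2. From slot 3 it successively decodes $B_2$, $W_2$ and $(B_3,W_{13})$. It then recovers $(J^m,T^m)$ from the three bin indices, with side information $(U^m,Y^m)$ from slot 1.

### D. Error Analysis

The first error of the actual system is also an error of the system in which every earlier decoding result is replaced by its true value. It therefore suffices to analyze the latter system.

Averaged over the codebooks, the tuples $(U_i,J_i,Y_i,Z_i,T_i)$ are i.i.d. Each channel code has rate at most the mutual information available to its decoders. Each transmitted index is independent of the codebook and the noise used to send it. By symmetry of the random codebooks, the usual error bounds apply even though the bin indices need not be uniform.

The source decoding steps use the Slepian–Wolf theorem [17], which allows arbitrary side information for finite-valued sources. User 1 needs rate $\alpha_1a$, which $B_1$ supplies. For the destination, let $R_T$ be the total rate of $(B_1,B_2)$ and let $R_J$ be the rate of $B_3$. Since $T$ and $Y$ are independent given $(U,J)$,

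$$
\begin{aligned}
R_T&\ge\alpha_1H(T|J,U,Y)/k,\\
R_J&\ge\alpha_1H(J|T,U,Y)/k,\\
R_T+R_J&=\alpha_1H(J,T|U,Y)/k.
\end{aligned}\tag{4}
$$

The second line is the assumption $r\le\alpha_1\delta$.

To make all conditions strict, lower the rate of $W_{10}$ by $\epsilon$ and lengthen slots 2 and 3 by a factor $1+\epsilon$ at unchanged powers. Use part of the added rate to lengthen $B_1$ and $B_3$. Append $O(\epsilon n)$ silent uses to slot 3, so that both power constraints hold with a margin. An encoder about to exceed its energy budget falls silent, an event of vanishing probability by the law of large numbers. The error probability then tends to zero as $n\to\infty$.

As $\epsilon\to0$, the sum rate tends to

$$
\frac{\alpha_1}k\bigl[I(U;Z)+\log M-H(J|U,Y)\bigr]+r+\alpha_3C(q_1+q_2).
$$

We have $\log M-H(J|U,Y)=I(J;Y|U)$ and $I(U;Y)+I(J;Y|U)=kC(S)$. By (3), the sum rate equals $\alpha_1(C(S)-\ell)+\alpha_3C(S)+b$. This proves (i).

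### E. Chaining the Blocks

For (ii), repeat the block with independent codebooks. Add a further bin index $B_0$ of $T^m$, of rate $\alpha_1\ell$, and reduce the rate of $B_3$ by $\alpha_1\ell$. In the next block, index $U^m$ by the pair $(W_{10},B_0)$.

User 2 already knows $B_0$, so it can still decode $W_{10}$. The destination can decode the pair, whose rate is $\alpha_1I(U;Y)/k$. With $B_0$ counted in $R_T$, conditions (4) hold when $r+\alpha_1\ell\le\alpha_1\delta$. The rate of $W_{13}$ has grown by $\alpha_1\ell$. The first block uses a constant $B_0$, and one extra block delivers the last index. Letting the number of blocks grow proves (ii). ∎

These codes meet the power constraints with probability one, so any randomness in their encoders can be fixed. In particular, a user may add noise to what it hears. The rates of Theorem 1 therefore remain achievable when $g_1$ or $g_2$ is increased.

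## IV. The Cooperation Gain

### A. Inner Code and Power Allocation

Appendix A constructs the following inner code.

**Lemma 2.** *Let $g_1=1-\eta$, $p=\min\{S,\frac14\}$ and $s=\sqrt{kp}$. If $s\ge400$ and $0\le\eta s\le10^{-3}$, there is an inner code of length $k$ with*

$$
a\le\frac{2p}{s^2},\qquad \ell\le3\eta p,\qquad \delta-\ell\ge\frac p{20s}.
$$

Consecutive values of $\sqrt{kp}$ differ by less than 1, so $s$ can be chosen in any interval of length 1 on the positive axis.

We next record a convenient allocation. Suppose that $0\le\alpha_j\le S_j/(4S)$ and $0\le x_j\le\beta_j/4$ for $j=1,2$. Put $c_j=(1+S)x_j/\alpha_3$ and define $q_j$ by (2). Then

$$
\alpha_3\ge\tfrac34,\qquad \alpha_3q_j\ge S_j/2,\qquad c_1+c_2\le S/3.
$$

It follows that

$$
\alpha_3C(q_1)\ge\alpha_1C(S),\qquad r\le\tfrac32(x_1+x_2),\qquad b\ge\tfrac34\sqrt{x_1x_2}.\tag{5}
$$

The first inequality uses concavity, $\alpha_3\ge\alpha_1$ and $\alpha_3q_1\ge\alpha_1S$. The second uses $C(y)\le y/2$ and $1+q_1+q_2\ge\frac23(1+S)$. The third uses $C(y)\ge3y/8$ for $0\le y\le\frac13$.

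Now take $s$ as in Lemma 2 and any $w$ with

$$
0<w\le\tfrac1{16}\min\{\beta_1,\ \gamma\beta_2s^2\}.\tag{6}
$$

Set

$$
\alpha_1=\frac wp,\qquad \alpha_2=\frac{2w}{s^2C(\gamma S)},\qquad x_1=\frac w{60s},\qquad x_2=\min\Bigl\{x_1,\frac{\beta_2}4\Bigr\}.
$$

Since $p\ge S/(4(1+S))$ and $C(\gamma S)\ge\gamma C(S)\ge\gamma S/(2(1+S))$, condition (6) gives $\alpha_j\le S_j/(4S)$. Hence (5) applies. Lemma 2 gives $\alpha_2C(\gamma S)\ge\alpha_1a$ and

$$
r\le3x_1=\frac w{20s}\le\alpha_1(\delta-\ell).
$$

Both parts of Theorem 1 apply and yield

$$
G\ge\frac34\sqrt{x_1x_2}-\frac{2w}{\gamma s^2},\qquad G_3\ge\frac34\sqrt{x_1x_2}-\frac{2w}{\gamma s^2}-3\eta w.\tag{7}
$$

### B. A Gain at Every SNR

**Theorem 2.** *Let $\kappa_0=5\cdot10^{-7}$. For all $S_1,S_2,g_2>0$ and $g_1\ge1-\kappa_0\gamma$,*

$$
G_3\ge\kappa_0\gamma\,\frac{\min\{S_1,S_2\}}{1+S}.
$$

*Proof.* By adding noise at user 2, we may take $\eta=\kappa_0\gamma$. Choose $s\in[640/\gamma,\,641/\gamma]$ and $w=\min\{\beta_1,\beta_2\}/16$. The conditions of Lemma 2 and (6) hold, and $x_2=x_1$. By (7),

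$$
G_3\ge\frac ws\left(\frac1{80}-\frac1{320}-\frac3{1000}\right)\ge\frac w{160s}\ge\kappa_0\gamma\min\{\beta_1,\beta_2\}.\qquad∎
$$

By Lemma 1, PDF is strictly suboptimal within its own three-slot schedule whenever Theorem 2 applies and $\Xi<2\kappa_0\gamma\min\{S_1,S_2\}$. These conditions hold in a neighborhood of $(g_1,g_2)=(1,1)$. For $S_1=S_2$, that neighborhood does not depend on the SNR. The gain is then at least a fixed fraction of $C(S)$ at low SNR and stays bounded away from zero at high SNR.

### C. An Upper Bound

Appendix B proves the following bound. It allows any number of slots, in any fixed order.

**Theorem 3.** *For all channel parameters and every $t\ge1$ with $t>g_1$,*

$$
G\le\frac{\beta_2}2+\sqrt{2\beta_2\Delta},\qquad\text{where}\quad \Delta=\frac{(t-1)S}{1+S}+\frac{(1+g_2)S_2\,t}{t-g_1}.
$$

### D. The Order of the Gain

**Theorem 4.** *Suppose that $S_2\le S_1$, $\frac12\le g_2\le2$ and $1-\kappa_0/2\le g_1\le2$. Put $\nu=\sqrt{S_2/S_1}$, $u=|g_1-1|+\nu$, and*

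$$
\Psi=\begin{cases}S_2/\sqrt u,&g_1\le1,\\ \sqrt{S_1S_2u},&g_1\ge1.\end{cases}
$$

*There is an absolute constant $\kappa_1>0$ such that*

$$
\frac{\kappa_1\Psi}{1+S}\le G\le\frac{6\Psi}{\sqrt{1+S}}.
$$

*For $g_1\ge1$, the lower bound also holds for $G_3$. For $g_1\ge1+\nu$, it also holds for $G_{\rm PDF}$.*

At $g_1=1$, both expressions give $\Psi=S_1^{1/4}S_2^{3/4}$.

*Proof of the upper bound.* Note that $S\le2S_1$, $\nu\le u\le2$ and $S_2\le\sqrt2\,\Psi$.

If $g_1=1-\eta\le1$, take $t=1+\nu^2/u\le2$. Then

$$
t-g_1=\frac{\eta^2+\eta\nu+\nu^2}u\ge\frac{3u}4,
$$

so $\Delta\le10S_2/u$. If $g_1\ge1$, take $t=g_1+\nu\le3$. Then $\Delta\le2S_1u+9S_2/\nu\le11S_1u$.

In both cases $S_2\Delta\le11\Psi^2$. Theorem 3 gives the claim because $\sqrt{22}+1/\sqrt2<6$.

*Proof of the lower bound.* Here $\gamma\ge\frac12$. There are four cases.

1. Suppose $g_1\le1$ and $u\ge\kappa_0$. Theorem 2 gives $G_3\ge\kappa_0\beta_2/2\ge\kappa_0^{3/2}\Psi/(2(1+S))$.

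2. Suppose $g_1\le1$ and $u<\kappa_0$. Choose $s\in[1/(2000u),\,1/(1000u)]$. Then $s\ge1000$, $\eta s\le10^{-3}$ and $\beta_2s^2\le\beta_1$. We may therefore take $w=\gamma\beta_2s^2/16$, which gives $x_1\ge\beta_2s/1920$ and $x_2=\beta_2/4$. By (7),
$$
G\ge\beta_2\left(\frac{\sqrt s}{120}-\frac18\right)\ge\frac{\beta_2\sqrt s}{240}\ge\frac{\Psi}{240\sqrt{2000}\,(1+S)}.
$$
When $g_1=1$ we have $\eta=0$, so the same bound holds for $G_3$.

3. Suppose $1<g_1<1+\nu$. Use the code for $g_1=1$. The value of $\Psi$ is at most $\sqrt2$ times its value at $g_1=1$.

4. Suppose $g_1\ge1+\nu$. Use the Gaussian scheme of [4] with $\alpha_2=0$, and let user 1 send only its public message in slot 1, at power $S$. Its sum rate reduces to
$$
\min\{\alpha_1C(g_1S),\ \alpha_1C(S)+r\}+\alpha_3C(q_1+q_2).
$$
Take $\alpha_1=S_1/(4S)$, $x_1=(g_1-1)\beta_1/48$ and $x_2=\beta_2/48$. Then $x_2\le x_1$. By (5), and since $C(y)\ge y/4$ on $[0,1]$,
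$$
r\le\frac{(g_1-1)\beta_1}{16}\le\alpha_1[C(g_1S)-C(S)].
$$
The second entry attains the minimum. Equations (3) and (5) now give
$$
G_{\rm PDF}\ge b\ge\frac{\sqrt{(g_1-1)\beta_1\beta_2}}{64}\ge\frac{\Psi}{64\sqrt2\,(1+S)}.\qquad∎
$$

Lemma 1 and Theorem 4 locate the point at which PDF becomes order-optimal. Fix $S_1$ and $g_2\in[\frac12,2]$, and let $S_2\to0$ with $1\le g_1\le2$. If $g_1-1\ge\sqrt{S_2/S_1}$, then $G_{\rm PDF}/G$ stays bounded away from zero. If $g_1-1=o(\sqrt{S_2})$, then $G_{\rm PDF}/G_3\to0$.

## V. Conclusion

A stronger inter-user link is not necessary for a sum-rate gain on the Gaussian half-duplex cooperative MAC. Independent noise at the two receivers can be exploited through short inner blocks and a report in the second slot. For equally strong links and a weak second user, three slots give a gain of order $S_2^{3/4}$, and no fixed schedule gives a larger order. We have not determined the leading constant or the smallest link ratio at which a gain remains. The converse does not cover schedules that depend on the messages or on the received signals.

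## Appendix A: Proof of Lemma 2

Write $g=g_1$ and $y^-=\max\{-y,0\}$.

*Construction.* Let $M=\lfloor e^{kC(gp)}/s^2\rfloor$. The assumptions give $s^2/3\le kC(gp)\le s^2/2$. Hence $M\ge e^{kC(gp)}/(2s^2)$ and $\log M\le\min\{s^2/2,\,kC(S)\}$. Also,

$$
0\le d:=kC(p)-\log M\le\eta s^2/2+\log(2s^2).\tag{8}
$$

Let $U=(V_0,V_1,\dots,V_M)$ have independent components, with $V_0\sim\mathcal N(0,(S-p)I_k)$ and $V_j\sim\mathcal N(0,pI_k)$ for $j\ge1$. Put $X=V_0+V_J$. Then $X\sim\mathcal N(0,SI_k)$, and $I(U;Z)>0$ because $\mathbb E[Z|U]$ is not constant.

A receiver that knows $U$ can form $\tilde Y=V_J+N$ or $\tilde Z=\sqrt g\,V_J+N'$. Define

$$
\Lambda_g(v,z)=\frac{|z|^2}{2(1+gp)}-\frac{|z-\sqrt g\,v|^2}2.
$$

The density of $\mathcal N(\sqrt g\,v,I_k)$ relative to $\mathcal N(0,(1+gp)I_k)$ is $\exp\{kC(gp)+\Lambda_g(v,z)\}$. Let $T$ be the least $j\ge1$ with $\Lambda_g(V_j,\tilde Z)\ge0$, and let $T=0$ if there is none.

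*The cost $a$.* Let $\mathcal A$ be the event that $J$ passes this test, and let $\mathcal B$ be the event that some other index passes. The vectors $\tilde Z/\sqrt{1+gp}$ and $N'$ are exchangeable, so $P(\mathcal A)=\frac12$.

For $j\ne J$, the density ratio evaluated at $(V_j,\tilde Z)$ has mean 1. Markov's inequality and the union bound give $P(\mathcal B)\le Me^{-kC(gp)}\le s^{-2}$.

Given $J$, we can describe $T$ by saying whether it is correct, zero or wrong, and giving its value in the last case. Thus

$$
ka\le\log3+P(\mathcal B)\log M\le1.6.\tag{9}
$$

*The destination's uncertainty about $T$.* Let $\mathcal E=\{T=J\}$, which contains $\mathcal A\setminus\mathcal B$. Put $\xi=P(\mathcal E|U,Y)$ and $L=-\log P(J|U,Y)\ge0$. Since $P(j|U,Y,\mathcal E)\le P(j|U,Y)/\xi$,

$$
H(T|U,Y)\ge H(T|U,Y,1_{\mathcal E})\ge\mathbb E[1_{\mathcal E}L]+\mathbb E[\xi\log\xi]\ge\mathbb E[1_{\mathcal A\setminus\mathcal B}L]-\frac1e.\tag{10}
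$$

Let $\Lambda=\Lambda_1(V_J,\tilde Y)$. It has mean zero and variance $kp/(1+p)\le s^2$. Let $\lambda$ be the conditional density of $\tilde Y$ given $U$, relative to $\mathcal N(0,(1+p)I_k)$, evaluated at $\tilde Y$. Bayes' rule gives $L=-\Lambda-d+\log\lambda$. Since $L\ge0$ and $d\ge0$,

$$
L\ge\Lambda^--d-(\log\lambda)^-.
$$

A change of measure and the bound $y(\log y)^-\le1/e$ give $\mathbb E(\log\lambda)^-\le1/e$. Cauchy–Schwarz gives $\mathbb E[1_{\mathcal B}|\Lambda|]\le1$. Hence (10) implies

$$
H(T|U,Y)\ge\mathbb E[1_{\mathcal A}\Lambda^-]-\frac d2-1-\frac2e.\tag{11}
$$

*The main term.* Write $V=V_J$. The event $\mathcal A$ depends only on $(V,N')$, and

$$
(1+p)\Lambda=V\cdot N+\tfrac12(|V|^2-p|N|^2).
$$

Averaging over $N$, and using its symmetry under $N\mapsto-N$, gives

$$
(1+p)\,\mathbb E\bigl[\,|\Lambda|\,\big|\,V\bigr]\ge\sqrt{2/\pi}\,|V|,\qquad (1+p)\,\mathbb E[\Lambda|V]=\tfrac12(|V|^2-s^2).
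$$

The variable $|V|^2$ has mean $s^2$ and variance $2ps^2\le s^2/2$. Consequently $\mathbb E(|V|-s)^2\le\frac12$. By Cauchy–Schwarz,

$$
\mathbb E[1_{\mathcal A}|V|]\ge\frac{s-1}2,\qquad \mathbb E[1_{\mathcal A}(|V|^2-s^2)]=\mathbb E\bigl[(1_{\mathcal A}-\tfrac12)(|V|^2-s^2)\bigr]\le\frac s{2\sqrt2}.
$$

Since $2\Lambda^-=|\Lambda|-\Lambda$, $p\le\frac14$ and $s\ge400$,

$$
\mathbb E[1_{\mathcal A}\Lambda^-]\ge\frac25\left(\frac{s-1}{\sqrt{2\pi}}-\frac s{4\sqrt2}\right)\ge\frac s{12}.\tag{12}
$$

Now $k\delta=H(T|U,Y)-ka$. Combining (8), (9), (11) and (12) gives

$$
k\delta\ge\frac s{12}-\frac{\eta s^2}4-\log s-4.
$$

*The loss $\ell$.* Degradedness gives $I(J;Z|U)\le I(J;Y|U)$. Therefore

$$
\ell\le C(S)-C(gS)\le\frac{\eta S}{2(1+gS)}\le\frac{2\eta p}g\le3\eta p.
$$

Finally, $\eta s\le10^{-3}$ and $s\ge400$ give

$$
k(\delta-\ell)\ge s\left(\frac1{12}-\frac{13}{4000}\right)-\log s-4\ge\frac s{20}.
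$$

Dividing this bound and (9) by $k=s^2/p$ completes the proof. ∎

## Appendix B: Proof of Theorem 3

Let $\Gamma_v$ be the law of a vector with i.i.d. $\mathcal N(0,1+vS)$ entries, in whichever dimension is needed. Write

$$
D_v(A|\Omega)=\mathbb E\,D(P_{A|\Omega}\,\|\,\Gamma_v).
$$

We use Borell's reverse hypercontractive inequality [18]; see also [15, Lemma 2]. For independent standard Gaussian vectors $N,\tilde N$, a bounded positive measurable function $\psi$, and $0<\theta<1$, it states that

$$
\mathbb E\log\mathbb E\bigl[\psi(\sqrt{1-\theta}\,N+\sqrt\theta\,\tilde N)\,\big|\,N\bigr]\ge\frac1\theta\log\mathbb E[\psi(N)^\theta].\tag{13}
$$

We also use the variational formula $D(P\|Q)=\sup_f\{\mathbb E_Pf-\log\mathbb E_Qe^f\}$, with the supremum over bounded measurable $f$. The next lemma is a relative-entropy form of the argument in [15].

**Lemma 3.** *Let $(X,Z,\Omega)$ have any joint law, with $X$ and $Z$ real vectors of equal dimension. Let $N$ be an independent standard Gaussian vector. For $0<g<t$,*

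$$
D_g(Z|\Omega)\le D_t(\sqrt t\,X+N|\Omega)+\frac t{t-g}\,\mathbb E\,D\bigl(P_{Z|X,\Omega}\,\|\,\mathcal N(\sqrt g\,X,I)\bigr).
$$

*Proof.* It suffices to treat a fixed value of $\Omega$. Put $\theta=1-g/t$. For bounded measurable $f$, define

$$
F(y)=\log\mathbb E\exp f(\sqrt{1-\theta}\,y+\sqrt\theta\,\tilde N).
$$

Since $(1-\theta)(1+tS)+\theta=1+gS$, we have $\int e^Fd\Gamma_t=\int e^fd\Gamma_g$. For each $x$, inequality (13) and the variational formula give

$$
\begin{aligned}
\mathbb EF(\sqrt t\,x+N)&\ge\frac1\theta\log\mathbb Ee^{\theta f(\sqrt g\,x+N)}\\
&\ge\mathbb E[f(Z)|X=x]-\frac1\theta D\bigl(P_{Z|X=x}\|\mathcal N(\sqrt g\,x,I)\bigr).
\end{aligned}
$$

Average over $X$ and subtract $\log\int e^Fd\Gamma_t=\log\int e^fd\Gamma_g$. The left side is then at most $D_t(\sqrt t\,X+N)$. Taking the supremum over $f$ proves the lemma. ∎

Fix a code of length $n$. A superscript $(j)$ denotes the coordinates in mode $j$. Put $\varepsilon=(1+g_2)S_2/2$ and

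$$
\rho=\frac{\mathbb E[X_1^{(3)}\cdot X_2^{(3)}]}{n(1+S)},\qquad \zeta=\frac{D_1(Y^n)}n\ge0.
$$

*Step 1: The gain is at most $\rho-\zeta$.* The users never hear $Y$, so the destination's noise $N^n$ is independent of the messages and of all inputs. Also, $\mathbb E|Y^n|^2\le n(1+S)(1+2\rho)$. Therefore

$$
I(W_1,W_2;Y^n)\le h(Y^n)-h(N^n)\le n\bigl(C(S)+\rho-\zeta\bigr).\tag{14}
$$

*Step 2: Silencing user 2 changes the law little.* Let $P$ be the joint law of the messages and all channel outputs. Let $P^0$ be their law when every input of user 2 is replaced by zero, while user 1 keeps its encoder.

Given the messages and the same past outputs, the next outputs under the two laws are Gaussian with identity covariance. Their divergence is $0$, $(1+g_2)X_{2i}^2/2$ or $X_{2i}^2/2$ in modes 1, 2 and 3, respectively. The chain rule gives $D(P\|P^0)\le n\varepsilon$.

Set $X=X_1^{(1)}$, $Z=Z^{(1)}$ and $\Omega=(W_2,Y^{(3)})$. The vector $X$ is the same function of $(W_1,Z^{(2)})$ under both laws. Under $P^0$, user 1 hears only noise. Hence, under $P^0$, the message $W_2$ is independent of $Y^n$, and $Z-\sqrt{g_1}X$ is standard Gaussian and independent of $(X,\Omega)$. Data processing and the chain rule now give, under $P$,

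$$
I(W_2;Y^n)\le n\varepsilon,\qquad \mathbb E\,D\bigl(P_{Z|X,\Omega}\|\mathcal N(\sqrt{g_1}X,I)\bigr)\le n\varepsilon.\tag{15}
$$

*Step 3: Replace the destination's observation by that of user 2.* By the chain rule and (15),

$$
D_1(Y^{(3)}|W_2)+D_1(Y^{(1)}|\Omega)\le D_1(Y^n|W_2)=n\zeta+I(W_2;Y^n)\le n(\zeta+\varepsilon).\tag{16}
$$

We have $Y^{(1)}=X+N^{(1)}$, where $N^{(1)}$ is independent of $(X,Z,\Omega)$. If mode 1 is used $n_1$ times, then

$$
D_v(\sqrt v\,X+N^{(1)}|\Omega)=\frac{n_1}2\log\bigl(2\pi(1+vS)\bigr)+\frac{n_1+v\,\mathbb E|X|^2}{2(1+vS)}-h(\sqrt v\,X+N^{(1)}|\Omega).
$$

As $v$ rises from $1$ to $t$, each of the first two terms increases by at most $n(t-1)S/(2(1+S))$. The entropy does not decrease, because $I(X;\sqrt v\,X+N^{(1)}|\Omega)$ is nondecreasing in $v$. Lemma 3, (15) and (16) therefore yield

$$
D_1(Y^{(3)}|W_2)+D_{g_1}(Z|\Omega)\le n\left(\zeta+\varepsilon+\frac{(t-1)S}{1+S}+\frac{t\varepsilon}{t-g_1}\right)\le n(\zeta+\Delta).
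$$

The left side is the divergence of the law of $(Y^{(3)},Z)$ given $W_2$ from $\Gamma_1\times\Gamma_{g_1}$. Expanding it in the other order and dropping a nonnegative term gives

$$
D_1(Y^{(3)}|W_2,Z)\le n(\zeta+\Delta).\tag{17}
$$

*Step 4: Bound the correlation.* A law with mean $\mu$ has divergence at least $|\mu|^2/(2(1+S))$ from $\Gamma_1$. For $\mu=\mathbb E[Y^{(3)}|W_2,Z]$, inequality (17) thus gives $\mathbb E|\mu|^2\le2n(1+S)(\zeta+\Delta)$. The input $X_2^{(3)}$ is a function of $(W_2,Z)$, so

$$
n(1+S)\rho\le\mathbb E[X_2^{(3)}\cdot Y^{(3)}]=\mathbb E[X_2^{(3)}\cdot\mu]\le n\sqrt{2S_2(1+S)(\zeta+\Delta)}.
$$

It follows that

$$
\rho-\zeta\le\sqrt{2\beta_2\Delta}+\sqrt{2\beta_2\zeta}-\zeta\le\sqrt{2\beta_2\Delta}+\frac{\beta_2}2.
$$

Together with (14) and Fano's inequality, this proves Theorem 3. ∎
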